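\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{ppr}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\VoI{\mathrm{VoI}}
\def\OC{\mathrm{OC}}

\title{Simulation vs.\ Input Data Collection:\\ A Consistency Criterion and the Optimal Opportunity Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who optimises a simulator with uncertain inputs must divide a budget between simulation runs and real world data. The BICO algorithm of Ungredda, Pearce and Branke (2020) makes this choice by one-step value of information. Its main guarantee states that, for a discrete solution space, it finds the true best solution and the true inputs. We show that this fails even with a squared exponential kernel and Gaussian data: with positive probability, no data are ever collected and the recommendation stays wrong. Consistency from every initial design requires that a single observation can concentrate the posterior at any parameter value. For Mat\'ern kernels and one data source, this condition is also sufficient. Arbitrarily rare forced queries restore consistency on every compact solution space. We then strengthen consistency to a sharp rate. For finitely many solutions and a smooth model, the least expected opportunity cost attainable with budget $B$ is $(C^*+o(1))/B$, in every input dimension, with an explicit constant $C^*$. An algorithm that does not need to know $B$ finds the true solution and inputs almost surely and comes arbitrarily close to this constant.
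\end{abstract}

\noindent\textbf{Keywords:} Input Uncertainty, Simulation Optimisation, Gaussian Processes, Value of Information

\section{Introduction}

A simulator is only as useful as its inputs. When quantities such as an arrival rate or a mean demand are estimated from few observations, the best solution in the simulator may be a poor one in practice. More observations can often be bought, but they compete with simulation runs for the same resources.

Ungredda, Pearce and Branke (2020) formulated this trade-off as a Bayesian optimisation problem. Their Bayesian Information Collection and Optimisation (BICO) algorithm takes the action with the largest one-step value of information per unit cost. Their main theoretical claim is consistency: with a discrete solution space, a continuous parameter space and an unlimited budget, BICO finds the true optimal solution and the true parameters. No rate is given.

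In this paper, we improve on this claim in two ways. First, we examine when it holds. Its proof infers, from a data source having zero value, that the source has nothing left to reveal. However, zero value only means that \emph{one} more observation cannot change the recommendation. Theorem~\ref{t1} shows that this gap makes BICO inconsistent for the standard data models. It also gives an exact criterion for Mat\'ern kernels, and a repair that extends to continuous solution spaces.

Second, we determine how quickly the problem can be solved. Theorem~\ref{t2} gives the leading term, including its constant, of the least expected opportunity cost over all adaptive policies. It also provides an algorithm that has the convergence properties claimed for BICO and approaches this optimum.

Section~2 reviews earlier work and Section~3 defines the problem. Section~4 describes the algorithms and states the theorems, Section~5 applies them to the Gaussian model, and Section~6 concludes. The proofs are in the Appendix.

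\section{Literature Review}

BICO belongs to the Knowledge Gradient (KG) family. Frazier, Powell and Dayanik (2009) prove consistency of KG for finitely many correlated alternatives. Bect, Bachoc and Ginsbourger (2019) treat continuous Gaussian processes by a supermartingale argument, which we adapt in Lemma~\ref{limits}. Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2018) extend KG to objectives averaged over a fixed input distribution. That a small amount of information can be worthless is well known, see Radner and Stiglitz (1984) and Frazier and Powell (2010). We show that a source can \emph{remain} worthless throughout an infinite sequence of simulations, although its data would change the decision.

Several authors consider input data collection in ranking and selection. Wu, Wang and Zhou (2017) divide a fixed budget between a data stage and a simulation stage, and Xu, Zheng and Glynn (2020) also study the joint allocation. Wang and Zhou (2025) derive allocations for simultaneous data collection and simulation. Closest to our setting, Song and Kim (2025) obtain nearly optimal static sampling ratios for the exponential convergence of a posterior probability when the parameter space is \emph{finite}. For a continuous parameter space, they establish strong consistency. We treat a continuous parameter space and the expected opportunity cost, which is the objective behind BICO, and our lower bound covers all adaptive policies.

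Without input uncertainty, Komiyama et al.\ (2021) show that the Bayesian simple regret for Bernoulli arms has order $1/B$, with upper and lower bounds a factor $4.8$ apart. We borrow their insight that near ties between the best two solutions determine the leading term, and their use of a pilot stage to find this pair. Exact constants for best-arm identification are studied by Adusumilli (2022) and Kato (2025). In those problems the arms are sampled directly. Here their values lie on an unknown slice of an unknown surface. To allocate data among sources, we use the $c$-optimal designs of Elfving (1952) and Le Cam's one-step estimator (van der Vaart, 1998).

\section{Problem Formulation}

Solutions lie in a compact set $X\subset\R^D$, and parameters lie in a compact box $A\subset\R^J$ with nonempty interior. The target function $\theta:X\times A\to\R$ is a centred Gaussian process with continuous paths, kernel $k$ and reproducing kernel Hilbert space $H$. The true parameter $a^*$ has prior $Q^0$ and is independent of $\theta$.

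A simulation at $z=(x,a)$ costs $c_f>0$ and returns $\theta(z)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. A query to source $s\in\{1,\dots,N_s\}$ costs $c_s>0$ and returns an independent vector $r$ with density $p_s(r|a^*)$ relative to a fixed measure. The densities are positive and continuous in the parameter. A set of sources is \emph{identifying} if any two distinct parameters give different laws for at least one of its members. We assume that the set of all sources is identifying.

The opportunity cost of recommending $x$ is
\[
\OC(x)=\theta(x^*,a^*)-\theta(x,a^*),\qquad x^*\in\arg\max_x\theta(x,a^*).
\]
Hyperparameters are fixed, optimisers are chosen measurably, and probabilities include the draw of $(\theta,a^*)$ from the prior. We write $\|\cdot\|$ for the supremum norm and $\Phi$ for the standard normal distribution function. Two further assumptions are used where stated.

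\begin{asm}\label{a1}
$X$ has $K\ge2$ elements, labelled $1,\dots,K$. The prior $Q^0$ has a positive continuous density $q^0$, and $H$ is dense in $C(X\times A)$.
\end{asm}

\begin{asm}\label{a2}
The paths $\theta(x,\cdot)$ are continuously differentiable. Each source is a minimal exponential family,
\[
p_s(r|a)=\exp\{\eta_s(a)^\top r-\psi_s(\eta_s(a))\},
\]
where $\eta_s$ is continuously differentiable with values in the interior of the natural parameter space. The Fisher information matrices $I_s(a)$ have a positive definite sum for every $a\in A$.
\end{asm}

Under Assumption~\ref{a2}, let $m_s(a)$ and $\Gamma_s(a)$ be the mean and covariance of $r$, and let $D_s(a)$ be the Jacobian of $\eta_s$. Then $m_s$ has Jacobian $\Gamma_sD_s$, and $I_s=D_s^\top\Gamma_sD_s$. The assumptions allow squared exponential kernels, Mat\'ern kernels of smoothness $\nu>1$, and Gaussian, Poisson, exponential or Bernoulli data.

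\section{The BICO and SICO Algorithms}

We first recall BICO and describe its limiting behaviour. We then introduce Staged Information Collection and Optimisation (SICO), which approaches the optimal constant.

\subsection{Statistical Model and Predicted Performance}

Let $\F_t$ be the information available after a finite initial simulation design and $t$ further actions. The likelihood factorises, so $\theta$ and $a^*$ are independent given $\F_t$. The posterior of $\theta$ is Gaussian with mean $\mu^t$ and kernel $k^t$, and we denote the posterior of $a^*$ by $Q^t$. The recommendation $\hat x^t$ maximises
\[
G^t(x)=\E[\theta(x,a^*)\mid\F_t]=\int_A\mu^t(x,a)\,Q^t(da).
\]

\subsection{Value of Information}

Let $Q^t_{s,r}$ be the update of $Q^t$ after observing $r$ from source $s$, and let
\[
\tilde\Sigma^t(x;z)=\frac{\int_A k^t((x,a),z)\,Q^t(da)}{\sqrt{k^t(z,z)+\sigma^2}}.
\]
With $Z\sim N(0,1)$ and $r$ drawn from its predictive law, the values of the two types of action are
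\begin{align*}
\VoI^t(z)&=\frac1{c_f}\Big(\E_Z\max_x\{G^t(x)+Z\tilde\Sigma^t(x;z)\}-\max_xG^t(x)\Big),\\
\VoI^t(s)&=\frac1{c_s}\Big(\E_r\max_x\int_A\mu^t(x,a)\,Q^t_{s,r}(da)-\max_xG^t(x)\Big).
\end{align*}
Both are non-negative by Jensen's inequality. BICO takes an action of largest value.

\subsection{Properties of BICO}

The following quantity measures how close one observation can bring the posterior to a point mass at $a_0$:
\[
d(a_0)=\min_s\operatorname*{ess\,inf}_r\int_A|a-a_0|\,Q^0_{s,r}(da).
\]
We call the sources \emph{revealing} if $d(a_0)=0$ for every $a_0\in A$.

\begin{thm}\label{t1}
\leavevmode
\begin{enumerate}
\item[(i)] Run BICO on any compact $X$, possibly inserting finitely many extra source queries between each pair of consecutive iterations. Almost surely on the event that the sources queried infinitely often form an identifying set, $Q^t\to\delta_{a^*}$ weakly and $\OC(\hat x^t)\to0$.
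\item[(ii)] Suppose Assumption~\ref{a1} holds and the sources are not revealing. There is $\delta>0$ such that, for every initial design that is $\delta$-dense in $X\times A$,
\begin{equation}\label{fail}
\P\big[\text{BICO never queries a source, and }\OC(\hat x^t)\ge1\text{ for all }t\big]>0.
\end{equation}
\item[(iii)] Suppose Assumption~\ref{a1} holds, $k$ is a Mat\'ern kernel, and each source is identifying on its own, as is automatic when $N_s=1$. Then BICO satisfies $\OC(\hat x^t)\to0$ almost surely from every initial design if and only if the sources are revealing.
\end{enumerate}
\end{thm}

By (i), querying every source along any infinite schedule, however sparse, repairs BICO. The next remark shows that a repair is needed for the usual data models.

\begin{remark}\label{rem}
Under Assumption~\ref{a1}, suppose the sources are exponential families whose natural parameters are affine in $a$, possibly after a smooth change of coordinates. Then $d(a_0)>0$ at every interior point of $A$.
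\end{remark}

This covers Gaussian, Poisson, exponential and Bernoulli sources in their usual parametrisations. Revealing sources do exist. An example is $r=(a^*+SZ,S)$, where $Z$ is a standard normal vector and the reported noise level $S$ is exponentially distributed.

\subsection{The Cost of Resolving a Tie}

Now let Assumptions~\ref{a1} and~\ref{a2} hold. Suppose the difference between two solutions has gradient $g$ with respect to the parameter at $a$. Define
\[
\beta_0=2\sigma\sqrt{c_f},\qquad
\rho(a,g)=\max\{g^\top v:\ v^\top I_s(a)v\le c_s\text{ for all }s\},\qquad
V(a,g)=(\beta_0+\rho(a,g))^2.
\]
The terms $\beta_0$ and $\rho$ measure the difficulty due to simulation noise and to input uncertainty. The function $\rho(a,\cdot)$ is the dual of the norm $\max_s(v^\top I_s(a)v/c_s)^{1/2}$, so $\rho$ is continuous and at most a constant times $|g|$. The minimax theorem gives Elfving's duality,
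\begin{equation}\label{elf}
\rho(a,g)^2=\min_w\sup_v\Big\{2g^\top v-\sum_s\frac{w_s}{c_s}v^\top I_s(a)v\Big\},
\end{equation}
where $w$ ranges over probability vectors on the sources.

We next measure how often ties occur. A problem instance is a point $\omega=(\theta,a)$ of $\Omega=C^1(A)^K\times A$. For $i<j$, let $T_{ij}$ be the set of instances with $a$ in the interior of $A$ and
\[
\min\{\theta(i,a),\theta(j,a)\}>\theta(x,a)\quad\text{for all }x\ne i,j.
\]
These sets are open and disjoint. On $T_{ij}$, put $g(\omega)=\nabla_a(\theta(i,a)-\theta(j,a))$ and $V(\omega)=V(a,g(\omega))$. Let $\varphi_{ij,a}$ be the prior density of $\theta(i,a)-\theta(j,a)$. We define the \emph{tie measure} $\Lambda$ and the constant $C^*$ by
\[
\Lambda(E)=\sum_{i<j}\int_A\varphi_{ij,a}(0)\,
\P\big[(\theta,a)\in E\cap T_{ij}\,\big|\,\theta(i,a)=\theta(j,a)\big]\,Q^0(da),
\qquad C^*=\frac12\int V\,d\Lambda .
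\]

\subsection{Algorithm}

SICO has one parameter $\varepsilon\in(0,1)$. It runs blocks of nominal size $b=b_n=(1+\varepsilon)^n$ for $n=1,2,\dots$. Sample sizes are rounded up, and $\bar r_s$ is the average of the data from source $s$ in the current step. Each block has five steps, of which the first three form the \emph{pilot}.

\begin{enumerate}
\item Query each source $\varepsilon b/(N_sc_s)$ times. Let $\tilde a$ minimise $\sum_s|\bar r_s-m_s(a)|^2$ over $A$.
\item Take $\tilde a$ and one neighbour in $A$ along each coordinate, at distance $b^{-1/4}$ times half the shortest side of $A$. Spend $\varepsilon b$ evenly on simulating all solutions at these $J+1$ parameters. Select the two solutions with the best averages at $\tilde a$. Let $\tilde g$ be the finite-difference estimate of the gradient of their difference.
\item Let $w$ attain \eqref{elf} at $(\tilde a,\tilde g)$. Put $\tilde\rho=\rho(\tilde a,\tilde g)$ and $\tilde p=\tilde\rho/(\beta_0+\tilde\rho)$.
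\item Query source $s$ a further $n_s=\lceil b(\tilde pw_s+\varepsilon/N_s)/c_s\rceil$ times. With $M=\sum_sn_sI_s(\tilde a)$, let $\hat a$ be the projection onto $A$ of
\[
\tilde a+M^{-1}\sum_sn_sD_s(\tilde a)^\top(\bar r_s-m_s(\tilde a)).
\]
\item At $\hat a$, simulate every solution $\varepsilon b/(Kc_f)$ times, and each of the two selected solutions a further $(1-\tilde p)b/(2c_f)$ times.
\end{enumerate}

A block costs at most $(1+4\varepsilon)b+O(1)$. Whenever it is stopped, SICO recommends the maximiser $\hat x^t$ of $G^t$.

\subsection{Properties of SICO}

Let $R^*(B)$ be the infimum of $\E[\OC]$ over all adaptive, possibly randomised, policies and recommendation rules with total cost at most $B$. Let $R_\varepsilon(B)$ be the expected opportunity cost of SICO when stopped at budget $B$.

\begin{thm}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, we have $0<C^*<\infty$ and
\[
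\lim_{B\to\infty}B\,R^*(B)=C^*.
\]
For every $\varepsilon\in(0,1)$, SICO satisfies
\[
\limsup_{B\to\infty}B\,R_\varepsilon(B)\le(1+\varepsilon)(1+4\varepsilon)\,C^*.
\]
Moreover, almost surely under SICO, $Q^t\to\delta_{a^*}$ weakly and $\hat x^t=x^*$ for all large $t$.
\end{thm}

The rate is $1/B$ for every $J$, although $\theta$ is a nonparametric function that need only have one derivative.

\section{Results and Discussion}

We apply the theorems to the model of the GP-generated experiments of Ungredda et al.\ (2020), with a finite solution space as in their consistency claim. The kernel is $k(z,z')=\sigma_0^2\exp(-|z-z'|^2/2\ell^2)$, the prior $Q^0$ is uniform, and source $s\in\{1,\dots,J\}$ returns $N(a_s^*,\sigma_s^2)$ data.

\subsection{Failure with Three Initial Points}

The dense initial design in Theorem~\ref{t1}(ii) is not needed in the simplest case.

\begin{cor}\label{c1}
In this model with $K=2$ and $J=1$, \eqref{fail} holds for every initial design containing three distinct parameter values, whatever the costs and variances.
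\end{cor}

The failure occurs when one solution is better only on a narrow interior range of parameters. No single Gaussian observation can put enough weight on that range, so the source has value zero, while some simulation always has positive value. The expected opportunity cost of BICO is then bounded away from zero, whereas that of SICO is $O(1/B)$.

\subsection{Comparison with a Fixed Allocation}

In this model, $\rho=\sum_{s=1}^J\beta_s$ with $\beta_s=\sigma_s\sqrt{c_s}\,|g_s|$. Up to the $\varepsilon$ terms, SICO therefore targets the following division between simulation and the sources:
\[
2\sigma\sqrt{c_f}\ :\ \sigma_1\sqrt{c_1}\,|g_1|\ :\ \cdots\ :\ \sigma_J\sqrt{c_J}\,|g_J|.
\]
The benchmark of Ungredda et al.\ fixes these shares in advance. The next result bounds what any such method can achieve.

\begin{cor}\label{c2}
In this model, fix positive shares $p_0,\dots,p_J$ with sum one. Any policies that spend at most $p_0B$ on simulation and $p_sB$ on source $s$ satisfy
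\[
\liminf_{B\to\infty}B\,\E[\OC]\ge C_{\rm fix}:=\frac12\Big(\sum_{s=0}^J\|\beta_s\|_{L^2(\Lambda)}\Big)^2 .
\]
\end{cor}

For two solutions located at $x_1$ and $x_2$, both constants have closed forms. The difference process is stationary with variance $\varsigma^2=2\sigma_0^2(1-e^{-|x_1-x_2|^2/2\ell^2})$. Its gradient at a point is independent of its value there and has independent $N(0,\varsigma^2/\ell^2)$ coordinates. With $\gamma_s=\sigma_s\sqrt{c_s}\,\varsigma/\ell$, this gives
\[
C^*=\frac{\big(\beta_0+\sqrt{2/\pi}\sum_s\gamma_s\big)^2+(1-2/\pi)\sum_s\gamma_s^2}{2\sqrt{2\pi}\,\varsigma},
\qquad
C_{\rm fix}=\frac{\big(\beta_0+\sum_s\gamma_s\big)^2}{2\sqrt{2\pi}\,\varsigma}.
\]
Hence $C_{\rm fix}>C^*$, so even the best fixed allocation is asymptotically suboptimal. The ratio $C_{\rm fix}/C^*$ tends to $\pi/2$ as the number of sources with equal costs and variances grows.

\section{Conclusion}

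One-step value of information does not by itself guarantee that enough input data are collected. We identified the obstruction, showed that rare forced queries remove it, and determined the optimal opportunity cost to first order.

Our results assume a correctly specified prior with fixed hyperparameters, and Theorem~\ref{t2} is asymptotic. We have not settled whether revealing sources suffice for BICO under the squared exponential kernel. The optimal rate for continuous solution spaces is another question for future work.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv preprint.

Bect, J., Bachoc, F. and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli} 25.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

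Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23.

Frazier, P. and Powell, W. (2010). Paradoxes in learning and the marginal value of information. \emph{Decision Analysis} 7.

Frazier, P., Powell, W. and Dayanik, S. (2009). The knowledge-gradient policy for correlated normal beliefs. \emph{INFORMS J. Comput.} 21.

Kato, M. (2025). Minimax and Bayes optimal best-arm identification. arXiv preprint.

Komiyama, J., Ariu, K., Kato, M. and Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Pearce, M. and Branke, J. (2017). Bayesian simulation optimization with input uncertainty. \emph{Winter Simulation Conference}.

Radner, R. and Stiglitz, J. (1984). A nonconcavity in the value of information. In \emph{Bayesian Models in Economic Theory}. Elsevier.

Song, E. and Kim, T. (2025). Optimizing input data collection for ranking and selection. arXiv:2502.16659.

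Toscano-Palmerin, S. and Frazier, P. (2018). Bayesian optimization with expensive integrands. arXiv preprint.

Ungredda, J., Pearce, M. and Branke, J. (2020). Bayesian optimisation vs.\ input uncertainty reduction. arXiv:2006.00643, version of June 2020.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, Y. and Zhou, E. (2025). Ranking and selection with simultaneous input data collection. arXiv:2503.11773.

Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

Wu, D., Wang, Y. and Zhou, E. (2017). Data-driven ranking and selection under input uncertainty. arXiv:1708.08526.

Xu, J., Zheng, Z. and Glynn, P. (2020). Joint resource allocation for input data collection and simulation. \emph{Winter Simulation Conference}.
\par}

\appendix
\section{Appendix}

Sections A.1 and A.2 prove Theorem~\ref{t1}. Sections A.3 and A.4 prove the lower and upper bounds of Theorem~\ref{t2}. We use Fernique's theorem throughout: the norm of a Gaussian element of a separable Banach space has all moments (Bogachev, 1998).

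\subsection{BICO Convergence}

Write $L^t_{xx'}f=\int(f(x,a)-f(x',a))\,Q^t(da)$. For a functional $L$ of this form, let $k^t(L,L)$ be the result of applying $L$ to both arguments of $k^t$. By the Gaussian updating formula, $k^t$ is the reproducing kernel of $H$ under the norm
\[
\|h\|_t^2=\|h\|_H^2+\sigma^{-2}\sum_nh(z_n)^2,
\]
where the sum runs over the simulations made so far. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(Lh)^2\le\|h\|_t^2\,k^t(L,L)\qquad(h\in H).
\end{equation}

\begin{lem}\label{limits}
Under any policy, almost surely $\mu^t$, $k^t$ and $G^t$ converge uniformly and $Q^t$ converges weakly. The limits are the corresponding conditional quantities given $\F_\infty$. In the setting of Theorem~\ref{t1}(i), the largest value of information tends to zero almost surely along the BICO iterations.
\end{lem}

\begin{proof}
Apply the convergence theorem for closed martingales in separable Banach spaces to $\theta$ and $\theta\otimes\theta$. Apply its scalar version to $f(a^*)$ for a countable dense set of $f\in C(A)$. This gives the limits of $\mu^t$, $k^t$ and $Q^t$. The family $\{\mu^\infty(x,\cdot):x\in X\}$ is compact in $C(A)$, so $G^t$ also converges uniformly.

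The conditional expected increment of $\max_xG^t(x)$ is the cost of the chosen action times its value. These increments are non-negative, and their expectations sum to at most $2\E\|\theta\|$. The value of the chosen action thus tends to zero almost surely. At a BICO iteration it is the largest value.
\end{proof}

In the same way, $\tilde\Sigma^t$ converges uniformly. The formula for $\VoI^t(z)$ therefore passes to the limit, and $\VoI^\infty(z)=0$ for all $z$.

\begin{lem}\label{zero}
Let $t\le\infty$. If $\VoI^t(z)=0$ for all $z$, then $k^t(L^t_{xx'},L^t_{xx'})=0$ for all $x,x'$. Under Assumption~\ref{a1}, some simulation has positive value at every finite $t$.
\end{lem}

\begin{proof}
Let $\hat x$ maximise $G^t$. The function
\[
Z\mapsto\max_x\{G^t(x)+Z\tilde\Sigma^t(x;z)\}-G^t(\hat x)-Z\tilde\Sigma^t(\hat x;z)
\]
is continuous, non-negative and has mean zero, so it vanishes. Letting $Z\to\pm\infty$ shows that $\tilde\Sigma^t(x;z)$ is constant in $x$. Thus $L^t_{xx'}k^t(\cdot,z)=0$ for all $z$, and applying $L^t_{xx'}$ again proves the first claim. Under Assumption~\ref{a1}, for $x\ne x'$ some $h\in H$ has $L^t_{xx'}h\ne0$. The second claim follows from \eqref{cs}.
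\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
For an identifying set of sources, the map from the parameter to their laws is injective, and it is continuous by Scheff\'e's lemma. Since $A$ is compact, its inverse is continuous. On the stated event, $a^*$ can therefore be recovered from the limiting empirical distributions, and $Q^\infty=\delta_{a^*}$.

Fix $x,x'$ and let $f(a)=\theta(x,a)-\theta(x',a)$, with posterior mean $\mu_f^t$ and kernel $k_f^t$. Conditional independence gives
\[
\operatorname{Var}(f(a^*)\mid\F_t)=\int\Big[k_f^t(a,a)+\big(\mu_f^t(a)-G^t(x)+G^t(x')\big)^2\Big]Q^t(da).
\]
On our event, the right side converges to $k_f^\infty(a^*,a^*)$, which is zero by Lemma~\ref{zero}. The left side converges to the variance given $\F_\infty$. Hence $f(a^*)=G^\infty(x)-G^\infty(x')$ almost surely on the event. Using a countable dense set of pairs, we find that $\theta(\cdot,a^*)-G^\infty$ is constant. Therefore $\OC(\hat x^t)\le2\|G^t-G^\infty\|\to0$.
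\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(iii)]
Necessity follows from part (ii), proved below. Suppose the sources are revealing. By (i), it is enough to consider the event that only finitely many queries are made. There, $Q^t=Q^\infty$ eventually, and $dQ^\infty/dQ^0$ is bounded above and away from zero.

We first show that the whole surface is learned. Fix $z$ and let $h=k^\infty(\cdot,z)$. For $t'\ge t$,
\[
\|k^{t'}(\cdot,z)\|_t^2\le\|k^{t'}(\cdot,z)\|_{t'}^2=k^{t'}(z,z)\le k(z,z).
\]
Closed balls of a reproducing kernel Hilbert space are closed under pointwise limits. Thus $h\in H$ and $\sup_t\|h\|_t<\infty$.

For a Mat\'ern kernel, $H$ consists of the restrictions to $X\times A$ of the Sobolev space of order $\nu+(D+J)/2$ on $\R^{D+J}$ (Wendland, 2005, Chapter 10). This space contains smooth cutoff functions, and it is an algebra because its order exceeds half the dimension. For any $x_0\in X$, the function $u(x,a)=h(x,a)^2\mathbf 1\{x=x_0\}$ therefore belongs to $H$. Since $h$ is bounded, $\sup_t\|u\|_t<\infty$. Apply \eqref{cs} to $u$ with $L=L^\infty_{x_0x'}$, where $x'\ne x_0$, and let $t\to\infty$. Lemma~\ref{zero} gives $\int h(x_0,a)^2Q^\infty(da)=0$. As $Q^\infty$ has full support, $h=0$. Hence $k^\infty=0$ and $\mu^\infty=\theta$ almost surely on our event.

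Now let $\hat x$ be any maximiser of $G^\infty$. Since $Q^t$ is eventually constant, Lemma~\ref{limits} gives $\VoI^\infty(s)=0$ for all $s$. Thus $\hat x$ maximises $\int\theta(\cdot,a)\,Q^\infty_{s,r}(da)$ for all $s$ and almost all $r$. For each $a_0$, the revealing property provides a sequence of such pairs $(s,r)$ along which $Q^0_{s,r}\to\delta_{a_0}$. The bounds on $dQ^\infty/dQ^0$ give $Q^\infty_{s,r}\to\delta_{a_0}$ as well. So $\hat x$ maximises $\theta(\cdot,a_0)$ for every $a_0$, including $a^*$. Finally, since $X$ is finite, $\hat x^t$ maximises $G^\infty$ for all large $t$.
\end{proof}

\subsection{BICO Failure}

\begin{ppr}\label{trap}
Under Assumption~\ref{a1}, suppose some $h$ in the span of $\{k(\cdot,z):z\text{ in the initial design}\}$ satisfies
\begin{enumerate}
\item[(a)] $\int(h(1,a)-h(x,a))\,Q^0_{s,r}(da)\ge1$ for all $x\neq1$, all $s$ and almost all $r$;
\item[(b)] $h(2,a)-h(1,a)\ge1$ on a nonempty relatively open set $U\subset A$.
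\end{enumerate}
Then \eqref{fail} holds.
\end{ppr}

\begin{proof}
Consider the auxiliary policy that always takes BICO's best simulation and never queries a source. Its history and $\theta$ are jointly independent of $a^*$.

The residual $W=\theta-\mu^0$ is independent of the initial outputs. Fix $\lambda\ge\max\{2,32\,\E\|W\|\}$. The initial outputs have a positive density, and the linear map sending them to $\mu^0$ is onto the stated span. So $\|\mu^0-\lambda h\|\le\lambda/8$ with positive probability.

Under the auxiliary policy, $\|\mu^t-\mu^0\|\le\E[\|W\|\mid\F_t]$. The inequalities of Doob and Markov give
\[
\P\Big[\sup_t\|\mu^t-\mu^0\|>\lambda/8\ \text{ or }\ \|W\|>\lambda/8\ \Big|\ \F_0\Big]\le\frac{16\,\E\|W\|}{\lambda}\le\frac12 .
\]
Thus, with positive probability, $\theta$ and all the $\mu^t$ lie within $\lambda/4$ of $\lambda h$, and also $a^*\in U$.

On this event, (a) shows that solution $1$ leads by at least $\lambda/2$ after almost every possible observation from any source, at every $t$. Averaging over $r$ shows that it also leads before the observation. Hence $\hat x^t=1$ and $\VoI^t(s)=0$ for all $s$ and $t$. Some simulation has positive value by Lemma~\ref{zero}, so by induction BICO coincides with the auxiliary policy on this event. By (b), $\OC(1)\ge\lambda/2\ge1$.
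\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(ii)]
Choose $a_0$ with $d=d(a_0)>0$. Put $f(1,a)=8|a-a_0|/d-4$ and $f(x,a)=0$ for $x\ne1$. Every $h$ with $\|h-f\|\le1/2$ satisfies (a) and (b), with $U=\{a\in A:|a-a_0|<d/4\}$. By Assumption~\ref{a1}, some finite combination of kernel sections is within $1/4$ of $f$. By uniform continuity of $k$, moving its centres by at most a small enough $\delta$ changes it by at most $1/4$. Proposition~\ref{trap} therefore applies to every $\delta$-dense design.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem}]
A smooth change of coordinates preserves positivity of $d(a_0)$ and the bounds on the prior density, so we work in the affine coordinates. Take a small vector $e\ne0$, and let $U$ be the open ball of radius $|e|/2$ about $a_0$. Since $\exp(y)+\exp(-y)\ge1$ and the normalising constants are locally bounded above and below,
\[
p_s(r|a)\le C\{p_s(r|a+e)+p_s(r|a-e)\}\qquad(a\in U),
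\]
with $C$ independent of $r$ and $s$. Integrating over $U$ gives $Q^0_{s,r}(U)\le C'Q^0_{s,r}(A\setminus U)$. Hence $d(a_0)\ge|e|/(2+2C')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Let the design contain the parameter values $a_1<a_2<a_3$, and let $a_0$ be any interior point of $A$. As $h$ ranges over the span in Proposition~\ref{trap}, the difference $h(1,\cdot)-h(2,\cdot)$ ranges over a space containing the three functions $e^{-(a-a_n)^2/2\ell^2}$. This space therefore contains
\[
f_\gamma(a)=e^{-(a-a_2)^2/2\ell^2}\big(F(a)-F(a_0)-\gamma\big),\qquad
F(a)=\sum_{n=1,3}\frac{e^{(a-a_0)(a_n-a_2)/\ell^2}}{|a_n-a_2|}.
\]
The function $F$ is strictly convex with $F'(a_0)=0$, so $f_0$ is positive except at $a_0$. By Remark~\ref{rem}, the measures $Q^0_{1,r}$ have mass bounded away from zero outside a fixed neighbourhood of $a_0$. So $\int f_0\,dQ^0_{1,r}\ge c>0$ uniformly in $r$. Then $\int f_{c/2}\,dQ^0_{1,r}\ge c/2$ and $f_{c/2}(a_0)<0$. A large multiple of $f_{c/2}$ gives (a) and (b).
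\end{proof}

\subsection{Lower Bound for All Policies}

Assumptions~\ref{a1} and~\ref{a2} hold from now on. We write $\P_\omega$ and $\E_\omega$ for probability and expectation in a fixed instance. For a fixed pair $i<j$, put $\Delta(\omega)=\theta(i,a)-\theta(j,a)$ and $\varphi_a=\varphi_{ij,a}$.

Since $H$ is dense, the Gaussian vector $\theta(\cdot,a)$ is nondegenerate. By compactness, the variance of $\Delta(\theta,a)$ is bounded above and away from zero on $A$. Gaussian regression gives
\[
\theta=\theta_a^\circ+\Delta(\theta,a)\,e_a,\qquad e_a=\frac{\E[\theta\,\Delta(\theta,a)]}{\operatorname{Var}\Delta(\theta,a)},
\]
where $\theta_a^\circ$ is independent of $\Delta(\theta,a)$ and has the law of $\theta$ given a tie at $a$. The norm $\|e_a\|_{C^1}$ and each moment of $\|\theta_a^\circ\|_{C^1}$ are bounded uniformly in $a$. It follows that $\Lambda$ is finite and $C^*<\infty$. Nondegeneracy and $V\ge\beta_0^2$ give $C^*>0$. For measurable $F\ge0$ and any $B>0$,
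\begin{equation}\label{dis}
\sqrt B\,\E F(\omega)=\int_A\E\int_\R F\big(\theta_a^\circ+\zeta e_a/\sqrt B,\,a\big)\,\varphi_a(\zeta/\sqrt B)\,d\zeta\,Q^0(da).
\end{equation}

We perturb the surface and the parameter together, in a direction $u=(h,v)\in H\times\R^J$. Note that $H\subset C^1(A)^K$, since $H$ is the Cameron--Martin space of $\theta$. At $\omega=(\theta,a)$, assign the \emph{information} $q=h(z)^2/\sigma^2$ to a simulation at $z$, and $q=v^\top I_s(a)v$ to a query of source $s$. Given policies indexed by their budget $B$, call $u$ \emph{admissible} at $\omega$ if the information of the actions taken always sums to at most $B$. For arbitrary policies, it suffices that
\begin{equation}\label{adm}
\|h\|\le\sigma\sqrt{c_f},\qquad v^\top I_s(a)v\le c_s\quad\text{for all }s.
\end{equation}

\begin{lem}\label{test}
Fix $u$ and $\tau>0$, and let $\omega^\pm=\omega\pm\tau u/\sqrt B$. As $B\to\infty$,
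\[
\P_{\omega^+}(E^c)+\P_{\omega^-}(E)\ge2\Phi(-\tau)-o(1),
\]
uniformly over events $E$ determined by the run and over instances $\omega$ at which $u$ is admissible and $\omega^\pm\in\Omega$.
\end{lem}

\begin{proof}
Let $l_n$ be the log-likelihood ratio of $\omega^+$ to $\omega^-$ for observation $n$, and let $q_n$ be its information. For each fixed real $\lambda$, we claim that
\[
\log\E_{\omega^-}[e^{\lambda l_n}\mid\text{past and current action}]=2\tau^2\lambda(\lambda-1)q_n/B+o(1/B)
\]
uniformly. For a simulation, this holds without the error term. For a source, the left side equals
\[
\psi_s(\eta+\lambda\xi)-\lambda\psi_s(\eta+\xi)-(1-\lambda)\psi_s(\eta),
\]
where $\eta=\eta_s(a^-)$ and $\xi=\eta_s(a^+)-\eta=2\tau D_s(a)v/\sqrt B+o(B^{-1/2})$. Taylor's theorem on a compact set proves the claim.

There are $O(B)$ observations. Append a last one with law $N(\pm\tau\sqrt{q/B},1)$ under $\omega^\pm$, where $q=B-\sum_nq_n\ge0$. It satisfies the same identity, and the total information is now exactly $B$. Let $l$ be the total log-likelihood ratio. The product of the factors $e^{\lambda l_n}$, each divided by its conditional mean, has expectation one. Therefore
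\[
\E_{\omega^-}e^{\lambda l}=\exp\{2\tau^2\lambda(\lambda-1)+o(1)\}.
\]
Along any sequence of the allowed instances, $l$ thus converges in law to $N(-2\tau^2,4\tau^2)$. The sum of the two probabilities is at least $\E_{\omega^-}\min\{1,e^l\}$, which tends to $2\Phi(-\tau)$.
\end{proof}

The derivative of $\Delta$ in direction $u$ is $\partial_u\Delta(\omega)=h(i,a)-h(j,a)+g(\omega)^\top v$, which is continuous on $T_{ij}$.

\begin{ppr}\label{local}
Let $O\subset T_{ij}$ be open. Suppose $u$ is admissible and $\partial_u\Delta\ge\kappa>0$ throughout $O$. Then
\[
\liminf_{B\to\infty}B\,\E[\OC\,\mathbf 1_O]\ge\tfrac12\kappa^2\Lambda(O).
\]
\end{ppr}

\begin{proof}
Let $R(\omega)=\E_\omega[\OC]$ and fix $\gamma,\delta,T>0$. Let $O_\gamma$ be the set of points at distance more than $\gamma$ from the complement of $O$ in $C^1(A)^K\times\R^J$. The Cameron--Martin formula (Bogachev, 1998) states that there is a variable $W_h(\theta)\sim N(0,\|h\|_H^2)$ such that, for all real $c$ and measurable $F\ge0$,
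\[
\E F(\theta)=\E\big[F(\theta+ch)\exp\{-cW_h(\theta)-c^2\|h\|_H^2/2\}\big].
\]
Consider the thin slab
\[
S_B=\{\omega\in O_\gamma:\ \sqrt B\,|\Delta(\omega)|\le\delta,\ |W_h(\theta)|\le B^{1/4}\}.
\]
The last restriction removes probability $o(B^{-1/2})$. By \eqref{dis} and Fatou's lemma,
\begin{equation}\label{slab}
\liminf_B\sqrt B\,\P(S_B)\ge2\delta\Lambda(O_\gamma).
\end{equation}

For large $B$, any segment $\{\omega-\tau u/\sqrt B:|\tau|\le T\}$ that meets $S_B$ lies in $O$. Along it, $\sqrt B\Delta$ decreases at rate at least $\kappa$. The values of $\tau$ for which it lies in $S_B$ therefore have measure at most $2\delta/\kappa$. Hence
\begin{align}
\frac{2\delta}{\kappa}\E[R\,\mathbf 1_O]
&\ge\int_{-T}^T\E\big[R(\omega)\mathbf 1\{\omega-\tau u/\sqrt B\in S_B\}\big]\,d\tau\notag\\
&=(1+o(1))\int_0^T\E\big[(R(\omega^+)+R(\omega^-))\mathbf 1\{\omega\in S_B\}\big]\,d\tau.\label{flow}
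\end{align}
The equality follows by translation, because the change of density
\[
\exp\Big\{-\frac{\tau W_h(\theta)}{\sqrt B}-\frac{\tau^2\|h\|_H^2}{2B}\Big\}\frac{q^0(a+\tau v/\sqrt B)}{q^0(a)}
\]
tends to one uniformly for $\omega\in S_B$ and $|\tau|\le T$.

Let $\omega\in S_B$ and $\delta/\kappa<\tau\le T$. At $\omega^+$, every recommendation other than $i$ loses at least $(\kappa\tau-\delta)/\sqrt B$. At $\omega^-$, recommending $i$ loses at least as much. Apply Lemma~\ref{test} to the event that $i$ is recommended. With \eqref{slab}, \eqref{flow} and Fatou's lemma, this gives
\[
\liminf_BB\,\E[R\,\mathbf 1_O]\ge\kappa\Lambda(O_\gamma)\int_0^T(\kappa\tau-\delta)_+\,2\Phi(-\tau)\,d\tau.
\]
Let $\delta,\gamma\to0$ and $T\to\infty$, and use $\int_0^\infty\tau\Phi(-\tau)\,d\tau=1/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t2}]
Fix $\gamma\in(0,1/2)$ and $\omega_0=(\theta_0,a_0)\in T_{ij}$. Let $v$ be $1-\gamma$ times a maximiser in the definition of $\rho(a_0,g(\omega_0))$. By density of $H$, choose $h\in H$ with $\|h\|\le\sigma\sqrt{c_f}$ and $h(i,\cdot)-h(j,\cdot)\ge(1-\gamma)\beta_0$. Then $\partial_u\Delta(\omega_0)\ge(1-\gamma)\sqrt{V(\omega_0)}$. On a small ball about $\omega_0$ contained in $T_{ij}$, condition \eqref{adm} holds and
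\[
\partial_u\Delta\ge(1-2\gamma)\sqrt{V(\omega_0)},\qquad V\le(1+\gamma)V(\omega_0).
\]
Choose its radius so that its boundary is $\Lambda$-null.

By separability, countably many such balls cover $\bigcup_{i<j}T_{ij}$. Remove from each ball the closures of its predecessors. This leaves disjoint open sets that cover $\Lambda$-almost every instance. Summing Proposition~\ref{local} over them gives, for any policies,
\[
\liminf_BB\,\E[\OC]\ge\frac{(1-2\gamma)^2}{2(1+\gamma)}\int V\,d\Lambda.
\]
Letting $\gamma\to0$ proves $\liminf_BB\,R^*(B)\ge C^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
For these policies, $u$ is admissible whenever
\[
\frac{p_0\|h\|^2}{\sigma^2c_f}+\sum_{s=1}^J\frac{p_sv_s^2}{\sigma_s^2c_s}\le1 .
\]
Let $V_p=\sum_{s=0}^J\beta_s^2/p_s$. At $\omega_0$, put $t_s=\beta_s/(p_s\sqrt{V_p})$, so that $\sum_sp_st_s^2=1$ and $\sum_s\beta_st_s=\sqrt{V_p}$. Multiply the function $h$ of the previous proof by $t_0$, and take $v_s=\operatorname{sign}(g_s)\sigma_s\sqrt{c_s}\,t_s$. This direction is admissible and has $\partial_u\Delta(\omega_0)\ge(1-\gamma)\sqrt{V_p(\omega_0)}$. The same covering argument gives the lower bound $\frac12\int V_p\,d\Lambda$, which is at least $C_{\rm fix}$ by the Cauchy--Schwarz inequality.
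\end{proof}

\subsection{SICO Convergence}

We first analyse one block in a fixed instance $\omega=(\theta,a)$. Let $\hat Y_x$ be the average output of solution $x$ in Step~5. Constants $C$ may depend on $\varepsilon$ and the model, and in part (b) also on $\omega_0$.

\begin{lem}\label{block}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\omega$ and $b\ge1$, with norms taken under $\P_\omega$,
\[
\|\hat a-a\|_{L^4}\le Cb^{-1/2},\qquad\|\hat Y_x-\theta(x,a)\|_{L^4}\le C(1+\|\theta\|_{C^1})b^{-1/2}.
\]
\item[(b)] Fix $\omega_0\in T_{ij}$. For $\omega$ near $\omega_0$, we can write $\sqrt b\,(\hat Y_i-\hat Y_j-\Delta(\omega))=U+U'$ with the following properties. Given the pilot, $U$ is a sum of independent centred variables with total variance $\hat V\in[1/C,C]$, whose absolute third moments sum to at most $Cb^{-1/2}$. The quantity
\[
\E_\omega|U'|+\E_\omega(\hat V-V(\omega_0))_+
\]
is bounded, and it tends to zero as $b\to\infty$ and $\omega\to\omega_0$ jointly.
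\end{enumerate}
\end{lem}

\begin{proof}
(a) The map $m=(m_s)_s$ is injective because the sources are identifying and minimal. Its Jacobian is injective because $\sum_sI_s$ is positive definite. By compactness, $|a-a'|\le C|m(a)-m(a')|$ on $A$. Step~1 gives $|m(\tilde a)-m(a)|\le2|\bar r-m(a)|$, and the data have uniformly bounded fourth moments. So $\|\tilde a-a\|_{L^4}\le Cb^{-1/2}$.

The sample size of each source in Step~4 and of each solution in Step~5 lies in $[b/C,Cb]$, as do the eigenvalues of $M$. Define
\[
N=M^{-1}\sum_sn_sD_s(\tilde a)^\top(\bar r_s-m_s(a)),
\]
using the data of Step~4. Then $\|N\|_{L^4}\le Cb^{-1/2}$. Uniformly on $A$,
\[
m_s(a)-m_s(\tilde a)=\Gamma_s(\tilde a)D_s(\tilde a)(a-\tilde a)+o(|a-\tilde a|).
\]
Before projection, the estimator in Step~4 therefore equals $a+N+o(|a-\tilde a|)$, and the remainder is always at most $C|a-\tilde a|$. Projection does not increase the distance to $a$. This proves the first bound. The second follows from the Lipschitz bound on $\theta$ and the sample sizes in Step~5.

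(b) Let $\bar\epsilon_x$ be the average noise of the $n'_x$ simulations of solution $x$ in Step~5. Write $g=g(\omega)$ and set
\[
U=\sqrt b\,(\bar\epsilon_i-\bar\epsilon_j+g^\top N).
\]
The pilot determines all sample sizes, and the simulation noise is independent of the data. Given the pilot, $U$ is thus a sum of $O(b)$ independent centred terms, each with $L^3$ norm $O(b^{-1/2})$. Its variance is
\[
\hat V=b\sigma^2\Big(\frac1{n_i'}+\frac1{n_j'}\Big)
+b\,g^\top M^{-1}\Big(\sum_sn_sD_s(\tilde a)^\top\Gamma_s(a)D_s(\tilde a)\Big)M^{-1}g\in[1/C,C].
\]

Let $b\to\infty$ and $\omega\to\omega_0=(\theta_0,a_0)$. Since $a_0$ is interior, the projection is inactive with probability tending to one, so $\hat a-a=N+o_P(b^{-1/2})$. Since $\theta\to\theta_0$ in $C^1$, a first-order expansion gives $U'\to0$ in probability. By (a), $U'$ is bounded in $L^2$, so it also tends to zero in $L^1$.

The noise in the finite differences of Step~2 is $O_P(b^{-1/4})$. Hence the pilot selects $\{i,j\}$ with probability tending to one, and $\tilde g\to g(\omega_0)$ in probability, up to an irrelevant sign. When $\{i,j\}$ is selected, the first term of $\hat V$ is at most
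\[
\beta_0^2/(1-\tilde p)=\beta_0(\beta_0+\tilde\rho).
\]
The second term is $b\,\tilde g^\top M^{-1}\tilde g+o_P(1)$. We have $M\succeq b\tilde p\sum_sw_sI_s(\tilde a)/c_s$, so \eqref{elf} gives
\[
b\,\tilde g^\top M^{-1}\tilde g\le\tilde\rho^2/\tilde p=\tilde\rho(\beta_0+\tilde\rho).
\]
If $\tilde p=0$, then $\tilde g=0$ and the final bound still holds. Adding the two terms gives $\hat V\le V(\tilde a,\tilde g)+o_P(1)=V(\omega_0)+o_P(1)$. As $\hat V$ is bounded, the claim follows.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{t2}]
Let $B_n=\sum_{l\le n}b_l$, and pool the block estimates as $\bar Y^n=\sum_{l\le n}b_l\hat Y^l/B_n$. Let $\bar x^n$ maximise $\bar Y^n_x$. The weights $\alpha_l=\sqrt{b_l/B_n}$ satisfy $\sum_l\alpha_l^2=1$ and $\sum_l\alpha_l\le C$, and each fixed weight tends to zero as $n\to\infty$. By Lemma~\ref{block}(a) and Minkowski's inequality,
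\begin{equation}\label{four}
\E_\omega|\bar Y^n_x-\theta(x,a)|^4\le C(1+\|\theta\|_{C^1})^4B_n^{-2}.
\end{equation}

Suppose $\omega_n\to\omega_0\in T_{ij}$. Under $\P_{\omega_n}$ the blocks are independent, and
\[
\mathcal E_n:=\sqrt{B_n}\,(\bar Y^n_i-\bar Y^n_j-\Delta(\omega_n))=\sum_l\alpha_lU_l+\sum_l\alpha_lU'_l .
\]
By Lemma~\ref{block}(b), the second sum tends to zero in $L^1$. Given all the pilots, the first is a sum of independent centred terms. Its variance lies between $1/C$ and $V(\omega_0)+o_P(1)$, and its absolute third moments sum to at most $C\sum_l\alpha_l^3b_l^{-1/2}=CB_n^{-1/2}$. The Berry--Esseen theorem, applied conditionally, gives
\begin{equation}\label{tail}
\limsup_n\P_{\omega_n}(\pm\mathcal E_n\ge\zeta)\le\Phi\big(-\zeta/\sqrt{V(\omega_0)}\big)\qquad(\zeta>0).
\end{equation}

Now split the opportunity cost of $\bar x^n$ according to the unordered pair $\{x^*,\bar x^n\}$. By \eqref{dis}, the contribution of $\{i,j\}$ to $B_n\E[\OC(\bar x^n)]$ is
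\begin{equation}\label{pair}
\int_A\E\int_\R|\zeta|\,\P_{\omega_n}\big[\{x^*,\bar x^n\}=\{i,j\}\big]\,\varphi_a(\zeta/\sqrt{B_n})\,d\zeta\,Q^0(da),
\end{equation}
where $\omega_n=(\theta_a^\circ+\zeta e_a/\sqrt{B_n},a)$. The event in \eqref{pair} forces $\mathcal E_n$ to have magnitude at least $|\zeta|$ and sign opposite to $\zeta$. The function $(1+|y|)^4\varphi_a(y)$ is bounded uniformly in $a$ and $y$. By \eqref{four} and Markov's inequality, the integrand is therefore at most
\[
C(1+\|\theta_a^\circ\|_{C^1})^4\min\{|\zeta|,|\zeta|^{-3}\},
\]
which is integrable and does not depend on $n$.

Let $\omega_0=(\theta_a^\circ,a)$. Boundary parameters and three-way ties have probability zero. Outside these cases, either $\omega_0\in T_{ij}$ and \eqref{tail} applies, or some other solution is strictly better than $i$ and $j$ and the integrand is eventually zero. Since
\[
\int_\R|\zeta|\,\Phi(-|\zeta|/\sqrt V)\,d\zeta=V/2,
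\]
the reverse Fatou lemma bounds the limit superior of \eqref{pair} by $\frac12\int_{T_{ij}}V\,d\Lambda$. Summing over pairs gives $\limsup_nB_n\E[\OC(\bar x^n)]\le C^*$.

The first $n$ blocks cost at most $(1+4\varepsilon)B_n+Cn$. Let $n(B)$ be the largest $n$ for which this bound is at most $B$. Since $B_{n+1}/B_n\to1+\varepsilon$,
\[
\limsup_{B\to\infty}B/B_{n(B)}\le(1+\varepsilon)(1+4\varepsilon).
\]
The recommendation $\hat x^t$ minimises the posterior expected opportunity cost, so $R_\varepsilon(B)\le\E[\OC(\bar x^{n(B)})]$. This proves the bound on $R_\varepsilon$. Letting $\varepsilon\to0$ and using the lower bound of Section~A.3 gives $B\,R^*(B)\to C^*$.

Finally, the fourth-moment bounds of Lemma~\ref{block}(a) are summable over blocks. By the Borel--Cantelli lemma, the block estimates converge almost surely to $a^*$ and $\theta(\cdot,a^*)$, so both are $\F_\infty$-measurable. Lemma~\ref{limits} now gives $Q^t\to\delta_{a^*}$ and $G^t\to\theta(\cdot,a^*)$. Since $X$ is finite and $x^*$ is almost surely unique, $\hat x^t=x^*$ for all large $t$.
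\end{proof}

\end{document}
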